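# Decentralised Information Gathering with Ratio 1 − 1/e and Shorter Worst-Case Missions

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $m$ robots with speed $v$ may make $K$ observations in a convex planar region of area $A$. Patten, Fitch and Sukkarieh guarantee a fraction $(1-1/e)/m$ of the optimal information, and estimate the mission time using the constant $\beta$ of the random travelling salesman problem. That constant does not apply to greedily chosen locations. We give a randomised polynomial-time algorithm for every monotone submodular objective, in which robots broadcast while planning. With high probability it collects a fraction $1-1/e$ of the optimum, and the leading term of its travel time bound is $(4\beta/\pi)\sqrt{AK}/(mv)$. The coefficient is provably below $1.151$, and is about $0.907$ at the accepted numerical value of $\beta$. The best earlier coefficient we know of is $1.392$, and greedy selection cannot achieve less than $1.074$ with any routing. The proof rests on a bound for random tours that is uniform over the sampling distribution.

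## 1 Introduction

A robot team that monitors a large environment is judged by how much it learns and how long it takes. The usual approach treats these separately: it chooses informative locations greedily and then routes the robots through them.

Patten et al. [Patten *et al.*, 2013] decentralise this approach by giving each robot a region and $K/m$ observations. Their main theorem leaves room for improvement in both respects. The information guarantee decays as $1/m$. The time estimate uses the Beardwood–Halton–Hammersley theorem, which concerns independent samples from a fixed distribution. Greedy locations can instead form a lattice, which takes longer to visit.

Communication is known to remove the factor $1/m$, since the team can then run the global greedy algorithm. The robots must still be prepared to visit a worst-case set of $K$ points.

In this paper, we obtain the same information ratio as global greedy selection with a smaller worst-case travel bound. The robots compute a probability distribution and sample their locations from it. This distribution is discrete and changes with $K$, so the classical limit theorem still does not apply. Our main technical result is that, to leading order, independent samples from *any* distribution on the cells have an expected tour at most $4/\pi$ times as long as uniform samples do.

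We also show that no method with ratio $1-1/e$ has a travel coefficient below $0.679$, and we give a centralised method that competes with the best plan for a given deadline.

## 2 Related Work

Greedy selection achieves $1-1/e$ for monotone submodular objectives [Nemhauser *et al.*, 1978]. No larger constant is possible with polynomially many evaluations [Nemhauser and Wolsey, 1978]. Distributed algorithms reach $1-1/e-\varepsilon$ in $O(1/\varepsilon)$ rounds [Barbosa *et al.*, 2016; Liu and Vondrák, 2019], but do not consider travel. Hard travel budgets lead to submodular orienteering, where the general approximation factors grow with the instance [Chekuri and Pál, 2005; Singh *et al.*, 2009]; see [Rohwedder, 2026] for recent work.

Any $K$ points in a unit square have a tour of length $\sqrt{2K}+O(1)$ [Few, 1955]. Karloff lowered the coefficient to $1.392$ [Karloff, 1989], and the triangular lattice requires $(4/3)^{1/4}>1.074$ [Supowit *et al.*, 1983]. Greedy selection, Karloff's tour and tour splitting [Frederickson *et al.*, 1978] together give the strongest earlier guarantee we know of for our problem.

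Our selection rule is a form of continuous greedy [Calinescu *et al.*, 2011], with the Poisson rounding used in [Dughmi *et al.*, 2011]. The tour analysis uses the transport maps of [Aurenhammer *et al.*, 1998]. Applying the divergence theorem to a transport map is an idea from Gromov's proof of the isoperimetric inequality; see [Figalli *et al.*, 2010]. Our contribution is the resulting tour bound, Lemma 2, and its use to shorten missions.

## 3 Problem Statement

Let $Q\subset\mathbb R^2$ be compact and convex, with area $A>0$ and diameter $D$. It contains a set $\mathcal C$ of $N$ sensing locations, called cells. The robots start anywhere in $Q$, move at speed $v$, and spend time $s$ on each observation. The *mission time* $T$ runs from departure until the last observation ends.

Observing $S\subseteq\mathcal C$ yields information $F(S)$. For $3\le K\le N$, let $Z^*$ maximise $F$ over sets of at most $K$ cells, and suppose $F^*=F(Z^*)>0$.

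For planning, the cells are partitioned arbitrarily into $\mathcal C_1,\dots,\mathcal C_m$. Robot $r$ evaluates $F$ only on cells that it owns or that have been announced. The robots can broadcast, and they share a random seed and a tie-breaking rule.

Write $L(S)$ for the length of a shortest closed tour through $S$. For $n$ uniform points in a unit square, $\mathbb E L\sim\beta\sqrt n$ [Beardwood *et al.*, 1959]. It is proved that $\beta<0.9038$ [Carlsson and Yu, 2026], and simulation gives $\beta\approx0.712$ [Percus and Martin, 1996]. All constants hidden by $O(\cdot)$ below are absolute.

For a grid of resolution $\delta$, Theorem 1 of [Patten *et al.*, 2013] states

$$
\frac{F(Z)}{F^*}\ge\frac1m\Big(1-\frac1e\Big),\qquad
T\le\frac Dv+\frac Km\Big(\frac{\beta}{v\delta}\sqrt{\frac{A}{Km}}+s\Big). \tag{1}
$$

The time bound in (1) does not hold in general. Take a square with $\delta=v=1$, $s=0$, $m=4$ and $A=N=2K$. Each robot visits $K/4$ distinct cells, so $T\ge K/4-1$. But (1) gives $T\le2\sqrt K+0.16K$, which is smaller for large $K$. We therefore compare our time bound with the valid ones of Section 2.

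## 4 Information Gathering

Let $F(c\mid S)=F(S\cup\{c\})-F(S)$. We assume that $F(\emptyset)=0$ and that $F$ is monotone and submodular:

$$
F(c\mid S)\ge F(c\mid S')\ge0\qquad\text{for }S\subseteq S'.
$$

Mutual information with the environment state has these properties when observations are conditionally independent given that state. They imply

$$
F^*-F(S)\le\sum_{c\in Z^*}F(c\mid S). \tag{2}
$$

Let $z_0$ be a cell of largest individual value $M=F(\{z_0\})$. Then $F^*/K\le M\le F^*$.

For weights $\nu:\mathcal C\to[0,\infty)$, form a random set $S(\nu)$ by including each cell $c$ independently with probability $1-e^{-\nu(c)}$ and then adding $z_0$. Define

$$
G(\nu)=\mathbb E\,F(S(\nu)),\qquad g_\nu(c)=\mathbb E\,F(c\mid S(\nu)).
$$

**Lemma 1.**

*(a) Raising $\nu(c)$ by $h$ raises $G$ by $(1-e^{-h})g_\nu(c)$.*

*(b) Some cell has $g_\nu(c)\ge(F^*-G(\nu))/K$.*

*(c) If the weights sum to a positive integer $n$, and $z_1,\dots,z_n$ are independent with law $\nu/n$, then $\mathbb E\,F(\{z_0,\dots,z_n\})\ge G(\nu)$.*

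*Proof.* The change in (a) amounts to adding $c$ to $S(\nu)$ independently with probability $1-e^{-h}$. Part (b) follows by taking expectations in (2).

For (c), extend the sample to an infinite sequence and put $a(k)=\mathbb E\,F(\{z_0,\dots,z_k\})$. For $k\ge1$, submodularity gives

$$
a(k+1)-a(k)\le\mathbb E\,F(z_{k+1}\mid\{z_0,\dots,z_{k-1}\})=a(k)-a(k-1),
$$

so $a$ is concave. If $P$ is an independent Poisson variable of mean $n$, then $\{z_0,\dots,z_P\}$ has the law of $S(\nu)$. Jensen's inequality gives $G(\nu)=\mathbb E\,a(P)\le a(n)$. □

## 5 Decentralised Algorithm

In Algorithm 1 the robots build common weights, each searching its own region. They then all run Algorithm 2 with the shared seed and obtain the same routes.

**Algorithm 1** Information Gathering by Sampling (robot $r$)

**INPUT:** $\mathcal C_r$, $K$, failure probability $p$, step $h\le1/4$ with $1/h$ an integer

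1. Announce the best single cell of $\mathcal C_r$ and its value. Let $z_0$ be the best announced cell.
2. Set $n=K-1$, $J=n/h$, $q=\lceil(4K/h)^2\ln(6NJ/p)\rceil$ and $\nu=0$.
3. Repeat $J$ times:
   - Estimate $g_\nu(c)$ for each $c\in\mathcal C_r$ by averaging over $q$ fresh copies of $S(\nu)$.
   - Announce the largest estimate and its cell.
   - Add $h$ to $\nu$ at the announced cell with the largest estimate.
4. Follow route $r$ of $\mathit{SampleRoutes}(z_0,\nu/n)$.

**Algorithm 2** SampleRoutes

**INPUT:** $z_0$ and a distribution $\mu$

1. Draw $R=\lceil h^{-1}\ln(3/p)\rceil$ independent candidates, each consisting of $z_0$ and $n$ independent samples from $\mu$.
2. Let $Z$ be the candidate of largest value, with repeated cells kept once.
3. Compute a tour of $Z$ by Karp's method, (T3) below, and open it into a path.
4. Let $H$ be the time one robot would need to follow this path and observe $Z$. Divide $[0,H]$ into $m$ equal intervals. Route $r$ consists of the observations that would begin in interval $r$.

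**Theorem 1** (Information and Mission Time)**.** *In the setting of Section 3, let $F$ be monotone and submodular with $F(\emptyset)=0$. Let $0<p<1/2$ and $h=1/(12K^2)$. Algorithm 1 runs in time polynomial in $N$, $m$ and $\log(1/p)$, and observes a set $Z$ of at most $K$ cells. With probability at least $1-p$, both*

$$
\frac{F(Z)}{F^*}\ge1-\frac1e \tag{3}
$$

*and*

$$
T\le\frac Dv+\frac Km\Big(\frac{4\beta}{\pi v}\sqrt{\frac AK}+s\Big)+s
+O\!\left(\frac{D}{mv}\Big(\sqrt{\frac K{\ln K}}+\sqrt{\ln\frac1p}\Big)\right). \tag{4}
$$

For a region of fixed shape and fixed $p$, the last term is $o(\sqrt{AK}/(mv))$ as $K\to\infty$, uniformly in $F$ and in the grid.

We use four known results.

**(T1)** Any $k$ points of $Q$ have a tour of length $O(\sqrt{Ak}+D)$, computable in polynomial time. This is the strip method of [Few, 1955], applied to a rectangle containing $Q$ with sides at most $D$ and area at most $2A$.

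**(T2)** A Poisson process of intensity $\lambda$ in a square of side $\ell$ has $\mathbb E L\le\beta\sqrt\lambda\,\ell^2+6\ell$. Indeed, the part of any tour inside a square can be completed to a tour of that square's points by adding at most $3/2$ of its perimeter [Karp, 1977]. Apply this to each square of a $k\times k$ array, divide by $k^2$, and let $k\to\infty$ in the limit theorem defining $\beta$.

**(T3)** For a set $Z$ of at most $K$ points in a square of side $D$, a tour of length $L(Z)+O(D\sqrt{K/\ln K})$ is computable in polynomial time. This is the dissection algorithm of [Karp, 1977], with subproblems of $\Theta(\log K)$ points solved exactly.

**(T4)** Let $f$ be a function of independent variables, and let $f_i$ be its infimum over the $i$th variable. If $\sum_i(f-f_i)^2\le V$ always holds, then $\Pr[f>\mathbb Ef+t]\le e^{-t^2/(2V)}$ for $t>0$ [Boucheron *et al.*, 2013, Theorem 6.7].

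The central step is the following bound, whose error term does not depend on the distribution.

**Lemma 2** (Uniform Bound for Random Tours)**.** *Let $\mu$ be any finitely supported probability distribution on $Q$, and let $z_1,\dots,z_n$ be independent with law $\mu$. Then*

$$
\mathbb E\,L(\{z_1,\dots,z_n\})\le\frac{4\beta}{\pi}\sqrt{An}+O(Dn^{1/3}). \tag{5}
$$

*Proof.* We represent the samples as images of uniform points, and carry short tours of those points through the same map.

*Step 1: the map.* Let $c_1,\dots,c_k$ be the distinct support points, with masses $\mu_j>0$. For $b\in\mathbb R^k$ put

$$
\Phi(b)=\int_Q\max_j\big(\langle x,c_j\rangle+b_j\big)\,dx-A\sum_j\mu_jb_j .
$$

This continuous function is unchanged when a constant is added to every $b_j$. Under the normalisation $\max_jb_j=0$, it tends to infinity as $\min_jb_j\to-\infty$. It therefore has a minimiser.

At a minimiser, let $V_j$ be the part of $Q$ where the $j$th term attains the maximum. Ties have zero area, so

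$$
0=\partial\Phi/\partial b_j=\operatorname{area}(V_j)-A\mu_j .
$$

The sets $V_j$ are convex and tile $Q$. The map $\Gamma$ that sends $V_j$ to $c_j$ thus carries the uniform distribution on $Q$ to $\mu$.

*Step 2: the total size of its jumps.* Call the segment $V_i\cap V_j$ a *wall*, and let $w_{ij}\ge0$ be its length. On a wall of positive length, the outward unit normal of $V_i$ is $(c_j-c_i)/|c_j-c_i|$.

The constant vector field $c_j$ has zero total flux through $\partial V_j$. Sum these identities over $j$. The two sides of a wall together contribute $-w_{ij}|c_i-c_j|$. With $\mathbf n$ the outward normal of $Q$, we obtain

$$
\sum_{i<j}w_{ij}|c_i-c_j|
=\int_{\partial Q}\langle\Gamma(x),\mathbf n\rangle
\le\int_{\partial Q}\langle x,\mathbf n\rangle=2A. \tag{6}
$$

The inequality holds because $Q$ is convex and contains $\Gamma(x)$. The last equality is the divergence theorem.

*Step 3: tours with no preferred position or direction.* Let $\Pi$ be a Poisson process of intensity $n/A$ on the whole plane. Independently, lay down a square grid of side $\ell=Dn^{-1/3}$ with uniformly random rotation and shift. In each square, take a shortest tour of the points of $\Pi$. By (T2), the expected tour length per unit area is

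$$
\tau\le\beta\sqrt{n/A}+6/\ell .
$$

A fixed segment of length $w$ is crossed by these tours $(2/\pi)\tau w$ times in expectation. This is Buffon's calculation. The translations of an edge of length $a$ that meet the segment have area $aw|\sin\theta|$, where $\theta$ is the angle between them. The tours in all squares have the same law up to translation. Summing over squares and averaging over the shift therefore gives $\ell^{-2}\,\mathbb E\sum aw|\sin\theta|$, where the sum is over the edges of one tour. Averaging over the rotation replaces $|\sin\theta|$ by $2/\pi$.

*Step 4: mapping the tours.* Call a square *inner* if it lies in the interior of $Q$. Apply $\Gamma$ to the vertices of each inner tour, obtaining a closed walk on support points.

Almost surely, no tour vertex lies on a wall and no edge meets an endpoint of a wall. For an edge $xy$, the triangle inequality then bounds $|\Gamma(x)-\Gamma(y)|$ by the sum of $|c_i-c_j|$ over the walls it crosses. By Step 3 and (6), the expected total length of the mapped walks is at most

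$$
\frac2\pi\tau\sum_{i<j}w_{ij}|c_i-c_j|
\le\frac4\pi\tau A
\le\frac{4\beta}\pi\sqrt{An}+O(Dn^{1/3}), \tag{7}
$$

where we used $A\le D^2$.

*Step 5: joining the walks.* Write $\Pi\cap Q=\{u_1,\dots,u_P\}$, where $u_1,u_2,\dots$ are independent uniform points of $Q$ and $P$ is an independent Poisson variable of mean $n$. We may take $z_i=\Gamma(u_i)$.

Let $Y$ consist of one vertex from each nonempty mapped walk, the images of the points of $\Pi\cap Q$ outside inner squares, and the $z_i$ with $P<i\le n$.

There are at most $A/\ell^2$ inner squares. The rest of $Q$ lies within $\sqrt2\ell$ of $\partial Q$. Since the perimeter of $Q$ is at most $\pi D$, this rest has area at most $5D\ell$. Also $\mathbb E|P-n|\le\sqrt n$. Hence

$$
A\,\mathbb E|Y|\le A^2/\ell^2+5nD\ell+A\sqrt n\le7D^2n^{2/3}.
$$

By (T1) and Jensen's inequality, $\mathbb E L(Y)=O(Dn^{1/3})$. A tour of $Y$ meets every mapped walk, so together they form one closed walk containing $z_1,\dots,z_n$. Shortcutting this walk and using (7) proves (5). □

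*Proof of Theorem 1.* We treat information first and time second. The running time is counted in Section 5.1.

Put $\xi=h/(4K)$. Every marginal gain lies in $[0,M]$. By Hoeffding's inequality, conditional on the past, an estimate has error above $\xi M$ with probability at most $2e^{-2q\xi^2}\le p/(3NJ)$. Thus all $NJ$ estimates are accurate, except with probability $p/3$.

Suppose they are accurate, and write $\Delta=1-G(\nu)/F^*$ and $\eta=1-e^{-h}$. By Lemma 1(a) and (b), each iteration gives

$$
\Delta_{\rm new}\le(1-\eta/K)\Delta+2\eta\xi .
$$

Initially $\Delta\le1-1/K$. Since $h(1-h/2)\le\eta\le h$ and $Jh=n$, the final value satisfies

$$
\Delta\le\Big(1-\frac1K\Big)e^{-(n/K)(1-h/2)}+2n\xi
\le\Big(1-\frac1K\Big)e^{-n/K}+h
\le\frac1e-\frac1{6K^2}+h .
$$

The last step uses $(1-x)e^x\le1-x^2/2$ at $x=1/K$, and $2e<6$.

By Lemma 1(c), a candidate has expected ratio at least $\rho+h$, where

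$$
\rho=1-\frac1e+\frac1{6K^2}-2h. \tag{8}
$$

A candidate has at most $K$ cells, so its ratio is at most $1$. It therefore reaches $\rho$ with probability at least $h$. All $R$ candidates fall short with probability at most $e^{-hR}\le p/3$. For $h=1/(12K^2)$ we have $\rho=1-1/e$, which gives (3).

For the time bound, condition on $\nu$ and consider the tour length $f=L(\{z_1,\dots,z_n\})$ of one candidate's samples. Let $d_i=\min_{j\ne i}|z_i-z_j|$, with $1\le j\le n$. Inserting $z_i$ into a tour of the other samples costs at most $2d_i$, so $f-f_i\le2d_i$.

The open discs of radii $d_i/2$ about the samples are disjoint and lie in a disc of radius $3D/2$. Hence $\sum_id_i^2\le9D^2$, and (T4) applies with $V=36D^2$.

Adding $z_0$ costs at most $2D$. By Lemma 2 and a union bound, except with probability $p/3$, every candidate has a tour of length at most

$$
\frac{4\beta}\pi\sqrt{AK}+O(DK^{1/3})+D\sqrt{72\ln(3R/p)}.
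$$

In particular this holds for $Z$. By (T3), the computed tour has length

$$
\Lambda\le\frac{4\beta}\pi\sqrt{AK}+O\Big(D\sqrt{K/\ln K}+D\sqrt{\ln(1/p)}\Big).
$$

Each robot reaches its first cell within time $D/v$. It begins its last observation at most $H/m$ later. Therefore

$$
T\le D/v+H/m+s. \tag{9}
$$

Substituting $H\le\Lambda/v+Ks$ gives (4). The three failure probabilities sum to $p$. □

### 5.1 Analysis

Planning takes $J+1$ broadcast rounds, with one cell and one number per robot in each. Robot $r$ makes $O(|\mathcal C_r|Jq+R)$ evaluations of $F$, and routing takes polynomial time by (T3). Equal regions divide the dominant work by $m$. No communication is needed after departure.

The small step in Theorem 1 serves only to reach $1-1/e$ exactly, and it makes the polynomial large. By (8), a constant step $h$ gives ratio $1-1/e-2h$ in $O(K/h)$ rounds, and (4) holds for every $h\ge1/(12K^2)$. Either choice requires more planning than the independent greedy searches of Patten et al., and we do not retain their $m^2$ computational speedup.

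### 5.2 Relation to Time-Optimal Routing

Patten et al. ask whether their partitioning method can be extended to give time-optimal performance. We give an additive guarantee of this kind by a different, centralised method. Let $F^*(T_0)$ be the most information that the team can collect with at most $K$ observations by time $T_0$.

**Theorem 2.** *Under the same assumptions on $Q$ and $F$, fix $\varepsilon>0$. Given $T_0$, a centralised randomised polynomial-time algorithm finds a plan with at most $K$ observations, expected information at least $(1-1/e-\varepsilon)F^*(T_0)$, and*

$$
T\le T_0+\frac{\varepsilon\sqrt{AK}}{mv}+O(D/v)+s .
$$

*Proof.* For a constant $B$, call a path through at most $B$ distinct cells a *piece*. The value of a family of pieces is $F$ of their union. This is a monotone submodular function on polynomially many pieces.

Impose three linear budgets: at most $K/B+m$ pieces, at most $K$ cells counted with multiplicity, and total duration at most $mT_0$, including observations. Cutting the optimal routes into consecutive blocks of at most $B$ cells gives a feasible family of value $F^*(T_0)$.

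Monotone submodular maximisation under a fixed number of linear budgets has a randomised polynomial-time $(1-1/e-\varepsilon)$-approximation [Kulik *et al.*, 2009]. Apply it to obtain $k\le K/B+m$ pieces.

Add a tour from (T1) through their $2k$ endpoints, counted with multiplicity, and duplicate its alternate edges. The resulting multigraph is connected and has even degrees. Shortcutting an Euler tour gives a path of duration

$$
H\le mT_0+O\big(\sqrt{AK/B}+\sqrt{Am}+D\big)/v .
$$

Split this path as in (9), and take $B$ to be a sufficiently large multiple of $\lceil\varepsilon^{-2}\rceil$. □

## 6 Results

We evaluate the guarantee analytically, using the classical lattice example.

**Proposition 1.** *Fix $Q$, $m$ and $\rho\in(0,1]$, and let $\alpha=(4/3)^{1/4}$. As $K\to\infty$, there are grids and mutual information objectives for which every plan with $F(Z)\ge\rho F^*$ has*

$$
T\ge(\rho\alpha-o(1))\frac{\sqrt{AK}}{mv}+\frac{\rho Ks}{m}.
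$$

*On these instances, every plan that visits the $K$ greedy cells obeys this bound with $\rho=1$.*

*Proof.* A triangular lattice of spacing $a$ has one point per area $\sqrt3a^2/2$. On a sufficiently fine grid we can therefore choose a set $W$ of $K$ cells with pairwise distances at least $a=(\alpha-o(1))\sqrt{A/K}$.

Let the state consist of an independent fair bit at each cell of $W$. An observation there reveals that bit, and other observations reveal nothing. Then $F(S)=|S\cap W|$, and greedy selection returns $W$.

In a plan of ratio $\rho$, some robot observes at least $\rho K/m$ cells of $W$. It travels a distance of at least $(\rho K/m-1)a$. □

The table compares the coefficient $c$ in the leading travel term $c\sqrt{AK}/(mv)$, for methods with information ratio $1-1/e$ in a square.

| Method | Coefficient $c$ |
|---|---|
| Greedy selection, Few's tour | $\le1.415$ |
| Greedy selection, Karloff's tour | $\le1.392$ |
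| **Theorem 1, proved bound on $\beta$** | $<1.151$ |
| **Theorem 1, numerical value of $\beta$** | $\approx0.907$ |
| Greedy selection, any routing | $\ge1.074$ |
| Any method | $\ge0.679$ |

The improvement over the earlier upper bounds is unconditional. That our coefficient also lies below the lower bound for greedy selection requires $\beta<\pi\alpha/4\approx0.844$. Simulation supports this by a wide margin, but we know of no proof.

## 7 Conclusion

For monotone submodular objectives in a convex planar region, robots that communicate while planning can collect a fraction $1-1/e$ of the optimal information, with high probability and for every team size. Sampling the locations lowers the leading worst-case travel coefficient from $1.392$ to $4\beta/\pi<1.151$. The dependence of this leading term on $A$, $K$ and $m$ is optimal.

The best coefficient remains open, and lies between $(1-1/e)(4/3)^{1/4}$ and $4\beta/\pi$. A natural next question is whether the factor $4/\pi$ in Lemma 2 can be removed. That would show that uniform samples are asymptotically the hardest independent samples to visit.
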